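# From Re-identification Risks to Local Differential Privacy: Simulation Theorems for I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

LDP (Local Differential Privacy) hides a user's data. PIE (Personal Information Entropy) privacy, introduced by Murakami and Takahashi, only hides which user is speaking. We determine how much can be gained from this weaker goal when the data are i.i.d. on a finite domain $\mathcal X$.

Take a local protocol with $n$ participants. Let $r$ be the expected number of them who can be picked out of a crowd of $N\ge n$ people by an adversary who knows the crowd's data. If each participant sends one message, we reproduce the transcript, up to any constant error, by an interactive protocol with $\tilde O(N^2\log|\mathcal X|/\varepsilon^2)$ users, for $\varepsilon\le1$. Apart from this error, at most $1.01r$ users publish their data in expectation, and every other user has pure $\varepsilon$-LDP. The number of users is optimal in the worst case, up to polylogarithmic factors. For protocols with unlimited interaction, polynomially many users in $N$, $\log|\mathcal X|$, and $1/\varepsilon$ suffice.

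As consequences, learning a $d$-bit parity with probability $p$ forces $r\ge pd-O(\log(Nd))$ on average over the parity, and we find the order of growth of the number of users this task needs under each order of PIE privacy.

**Keywords:** Bayes error, local differential privacy, re-identification, simulation, statistical queries

## 1 Introduction

In the local model, each user obfuscates her data before an untrusted collector sees it. The standard guarantee is LDP [17], which is costly: $m$ users cannot resolve frequencies much below $1/(\varepsilon\sqrt m)$.

Murakami and Takahashi [19] observed that many applications only need to prevent *re-identification*. Their PIE privacy bounds the mutual information between a user's identity and her message. They showed that it allows accurate distribution estimation on data for which LDP does not. They also asked how privacy and utility change when mutual information is replaced by its higher-order versions, up to the worst case.

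Their comparison covers two mechanisms and one task. The general question behind it is:

> What can a collector learn without re-identifying its users that it cannot learn under LDP?

Two examples show that something is gained. First, if the data take few values, everyone can publish them and stay anonymous. This resolves frequencies of order $1/n$, for which LDP needs about $n^2$ users. Second, a small random subset of users can publish everything. The average risk stays low, and the collector can solve tasks that are exponentially hard under LDP.

We show that, for i.i.d. data and one message per user, these two examples describe the whole gain up to logarithmic factors.

**Our Contributions.** Let $r$ be the expected number of participants re-identified in a crowd of $N$ (Definition 1). Our simulators let a few users publish their data. We call these users *exposed*. All other users have pure $\varepsilon$-LDP, with $\varepsilon\le1$.

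**1) Quadratic Simulation.** Every one-message protocol with $n\le N$ participants can be simulated to constant error by $\tilde O(N^2\log|\mathcal X|/\varepsilon^2)$ users with $(1+\gamma)r$ expected exposures, for any constant $\gamma>0$ (Theorem 1). The protocol need not satisfy any privacy definition, and the simulator knows neither $r$ nor the data distribution. For fully interactive protocols with $C$ bits per participant, $C$ replaces $\log|\mathcal X|$.

**2) Optimality.** Some protocols require $\Omega(N^2\log|\mathcal X|/\varepsilon^2)$ users, even if $10r$ exposures are allowed (Theorem 2).

**3) Unlimited Interaction.** Every local protocol can be simulated to error $\delta$ with $r+\delta$ expected exposures, using a number of users polynomial in $n,N,\log|\mathcal X|,1/\varepsilon,1/\delta$ (Theorem 3). Hence protocols with small $r$ and LDP protocols solve the same statistical tasks, up to such polynomial factors (Corollary 1).

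**4) Unavoidable Re-identification.** Any local protocol that learns a random $d$-bit parity with probability $p$ has $r\ge pd-O(\log(nNd))$ on average (Theorem 4). For one-message protocols under PIE privacy of order $\lambda$ with a fixed budget, the task needs $\Theta(d\log d)$ users for $\lambda=1$, $\Theta(d^\lambda)$ for $1<\lambda<\infty$, and $2^{\Theta(d)}$ for $\lambda=\infty$ (Corollary 2).

**Remark.** The simulators' privacy holds for all inputs. Their accuracy and exposure counts assume i.i.d. data. The adversary has maximum knowledge in the sense of [19], that is, she knows the candidates' data. The simulators are interactive even when the original protocol is not, and we do not bound their running time.

**Basic Notations.** We write $[a]=\{1,\dots,a\}$, $\log$ for the binary logarithm, and $\ln$ for the natural one. Two random variables are *$\delta$-close* if their laws have total variation distance at most $\delta$. The domain $\mathcal X$ is finite with $|\mathcal X|\ge2$, and $N\ge2$.

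## 2 Related Work

### 2.1 Privacy Metrics

It is known that LDP limits re-identification. This is shown through the PIE in [19], through the Bayes success probability by Carey et al. [6], and for shuffled messages by Su et al. [21]. Both [19] and [6] point out that a mechanism with low risk need not provide LDP. We obtain a converse by replacing the protocol with another one that reproduces its output.

The higher-order versions of the PIE use Sibson's mutual information [22]. Its order $\infty$ is maximal leakage [14].

In the centralized model, Li et al. [18] and Gehrke et al. [11] derive differential privacy from sampling combined with worst-case forms of hiding in a crowd. Bun et al. [5] derive it from stability properties of an algorithm. Cheu et al. [7] show that single-message shuffle privacy implies a weak form of LDP. Our hypothesis is only that one attack fails on average, under the actual data distribution.

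### 2.2 Simulation of Local Protocols

Kasiviswanathan et al. [17] relate LDP to statistical queries. Joseph et al. [15, 16] show that full interaction adds power. Their exponential separation is consistent with Theorem 3 because our bound depends on $\log|\mathcal X|$. Beimel et al. [3] combine LDP users with a small trusted curator, which resembles our use of a few exposed users.

The closest earlier result that we know is due to Steinhardt, Valiant, and Wager [20]. They simulate $b$-bit messages bit by bit, using statistical queries whose tolerance is exponentially small in $b$. With [17], this gives an LDP simulation whose size is exponential in the message length. In our theorems the crowd size replaces this exponential, and the part that cannot be simulated privately is charged to an explicit attack.

We also borrow noisy repetition of bits [1], random coding of messages [13], the Bernoulli race [8], individual privacy filters [10], multiplicative weights for statistical queries [9, 12], and the Fourier argument for parities [4].

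## 3 Re-identification and Exposure

Section 3.1 defines the risk, Section 3.2 defines simulation, and Section 3.3 gives two basic bounds.

### 3.1 Obfuscation/Identification Framework

**Protocols.** A protocol $\Pi$ has $n$ participants with data $x_1,\dots,x_n\in\mathcal X$. At each step, the collector uses the history and public coins to choose a participant and a mechanism with finitely many outputs. The participant applies it to her datum and publishes the result. The number of steps is bounded but arbitrary, and coins take finitely many values. Private memory adds nothing, since a participant can sample each message from its conditional law given her datum and the history.

The transcript $T$ contains all messages and public coins. Its law factorizes as

$$\Pr(T=t\mid x_1,\dots,x_n)=f_0(t)\prod_{i=1}^n f_i(x_i;t),\tag{1}$$

where $f_i(x;t)$ is the product of the probabilities of participant $i$'s messages when she holds $x$.

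A protocol is *one-message* if everyone speaks at most once. This includes the setting of [19]. It is *$C$-bit* if all messages are bits and everyone sends at most $C$ of them.

**Identification.** Let $X_1,\dots,X_n$ be i.i.d. from $D$. A *lineup* for participant $i$ is a list of $N$ values. It has $X_i$ at a uniformly random position $U$, and fresh samples from $D$, called *decoys*, elsewhere. The adversary sees $T$ and the lineup and guesses $U$. Let $\beta_i$ be her Bayes error probability.

**Definition 1 (Re-identification count).** $r_N(\Pi,D)=\sum_{i=1}^n(1-\beta_i)$.

Random guessing gives $r_N\ge n/N$. By (1), the posterior probability of a position holding $x$ is proportional to $f_i(x;T)$. This posterior is unchanged if the adversary is also told the other participants' data or further independent samples.

**Definition 2 (PIE privacy of order $\lambda$).** Let $I_1$ be mutual information. For $1<\lambda<\infty$, let

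$$I_\lambda(U;Y)=\frac{\lambda}{\lambda-1}\log\sum_y\Big(\sum_u p(u)\,p(y|u)^\lambda\Big)^{1/\lambda},$$

and let $I_\infty$ be its limit. A mechanism $X\to Y$ provides *$(N,\alpha)$-PIE privacy of order $\lambda$* if $I_\lambda(U;Y)\le\alpha$ for every joint law of $(U,X)$ on $[N]\times\mathcal X$.

Order $1$ is the definition in [19], and the other orders are the extension proposed there.

### 3.2 LDP with Exposures

We call the parties of the original protocol *participants* and those of the simulator *users*.

**Definition 3 ($\varepsilon$-LDP with exposures).** A user may send a marked message containing her datum, called an *exposure*. A protocol provides *$\varepsilon$-LDP with exposures* if

$$f_j(x;t)\le e^\varepsilon f_j(x';t)\qquad\text{for all }x,x'\in\mathcal X,$$

for every transcript $t$ and every user $j$ who is not exposed in $t$.

If exposures never occur, this is pure $\varepsilon$-LDP for the entire interaction. A user's decision not to expose herself counts as a message, so the information in her silence is covered.

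**Definition 4 (Simulation).** A protocol $\Sigma$ *$\delta$-simulates $\Pi$ on $D$ at cost $c$* if the following holds when its users' data are i.i.d. from $D$. The pair (output of $\Sigma$, number of exposures) is $\delta$-close to a pair $(T,R)$, where $T$ is distributed as the transcript of $\Pi$ on $D$ and $\mathbb E R\le c$.

Every estimate or test computed from the transcript of $\Pi$ is then available from $\Sigma$, with at most $\delta$ added to its failure probability.

### 3.3 Basic Properties

**Proposition 1 (LDP and re-identification).** If $\Sigma$ has $m$ users and provides $\varepsilon$-LDP with exposures, then

$$r_N(\Sigma,D)\le\mathbb E[\text{number of exposures}]+me^\varepsilon/N.$$

*Proof.* If user $j$ is not exposed, every position in her lineup has posterior probability at most $e^\varepsilon/N$. ∎

**Proposition 2 (PIE and re-identification).** Suppose that $\Pi$ is one-message and all its mechanisms provide $(N,\alpha)$-PIE privacy of order $\lambda$. Then, for every $D$,

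$$r_N(\Pi,D)\le\begin{cases}n(\alpha+1)/\log N&(\lambda=1),\\ n\,(2^\alpha/N)^{1-1/\lambda}&(1<\lambda\le\infty).\end{cases}$$

*Proof.* Condition on the lineup values and on the history before participant $i$ sends her message $Y$. Then $U$ is uniform, and later messages depend on $U$ only through $Y$. For $\lambda=1$, apply Fano's inequality as in [19]. Otherwise, the success probability is

$$\frac1N\sum_y\max_u p(y|u)\le N^{1/\lambda-1}\sum_y\Big(\frac1N\sum_u p(y|u)^\lambda\Big)^{1/\lambda}\le(2^\alpha/N)^{1-1/\lambda},$$

with the limiting interpretation at $\lambda=\infty$. ∎

## 4 Theoretical Analysis

We now prove converses to Proposition 1. All proofs for this section are in the appendices.

### 4.1 Quadratic Simulation

**Theorem 1 (Quadratic simulation).** Let $n\le N$ and $\varepsilon,\gamma,\delta\in(0,1]$. Let $\Pi$ be a $C$-bit protocol, or let it be one-message and put $C=\log|\mathcal X|$. There is a protocol $\Sigma$ with

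$$m=\tilde O\!\left(N^2\Big(\frac{C}{\gamma^5\varepsilon^2}+\frac1\delta\Big)\right)\tag{2}$$

users such that:

1. $\Sigma$ provides $\varepsilon$-LDP with exposures. On every input, each user is exposed with probability at most $1/N$.
2. For every $D$, $\Sigma$ $\delta$-simulates $\Pi$ on $D$ at cost $(1+\gamma)\,r_N(\Pi,D)$.

Here $\tilde O$ hides a fixed power of $\log(2NC/(\varepsilon\gamma\delta))$.

The simulator never chooses a participant's datum unless it has to. It maintains the likelihood of each possible value given the messages so far, and draws the next bit by polling all its users. Values with likelihood ratio $O(N)$ can be handled privately. If the ratio of the participant's value grows much larger than $N$, the simulator asks for an exposure. In that event the participant would also stand out in a lineup, which is why $r_N$ pays for the exposures.

The number $n$ does not appear in (2). One pool of users serves all participants, because a fixed value is unlikely to have a large likelihood ratio for many of them.

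### 4.2 Optimality

**Theorem 2 (Lower bound).** Let $N\ge1000$, $|\mathcal X|\ge9$, and $0<\varepsilon\le1$. Let $\Pi$ be the protocol in which $n=\lfloor N/100\rfloor$ participants publish their data. Suppose that $\Sigma$ provides $\varepsilon$-LDP with exposures and $\frac14$-simulates $\Pi$ on every $D$ at cost $10\,r_N(\Pi,D)$. Then $\Sigma$ has $\Omega(N^2\log|\mathcal X|/\varepsilon^2)$ users.

The hard case is therefore release without any obfuscation, which [19] showed can already prevent re-identification. The proof adapts the heavy-hitter instance of Bassily and Smith [2] to full interaction with exposures.

### 4.3 Unlimited Interaction

A protocol may send far more than $\log|\mathcal X|$ weakly informative bits per participant. Theorem 1 then gives a poor bound. The next theorem does not depend on the amount of communication.

**Theorem 3 (General simulation).** Let $\Pi$ be any protocol with $n$ participants, and let $\varepsilon,\delta\in(0,1]$. There is a one-message protocol with $\mathrm{poly}(n,N,\log|\mathcal X|,1/\varepsilon,1/\delta)$ users that provides $\varepsilon$-LDP with exposures and $\delta$-simulates $\Pi$ on every $D$ at cost $r_N(\Pi,D)+\delta$.

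**Corollary 1 (Anonymity and LDP).** Let $\varepsilon,\delta\in(0,1]$, and suppose that $r_N(\Pi,D)\le\delta$ for all $D$ in a class $\mathcal D$. Then a pure $\varepsilon$-LDP protocol has output $3\delta$-close to the transcript of $\Pi$ for all $D\in\mathcal D$. Its size is as in Theorem 3, or as in (2) with $\gamma=1$ if $\Pi$ is one-message or $C$-bit. Conversely, every pure $\varepsilon$-LDP protocol with $m$ users has $r_N\le\delta$ when $N\ge me^\varepsilon/\delta$.

### 4.4 Unavoidable Re-identification

Simulation turns lower bounds for statistical queries into re-identification attacks. For $s\in\{0,1\}^d$, let $D_s$ be the law of $(a,\langle a,s\rangle\bmod 2)$ with $a$ uniform in $\{0,1\}^d$.

**Theorem 4 (Parities).** Let $d\ge2$. Suppose that a protocol $\Pi$ with $n$ participants outputs $s$ on $D_s$ with probability $p$, averaged over uniform $s$. Then, for every $N$,

$$\mathbb E_s\,r_N(\Pi,D_s)\ge pd-O(\log(nNd)).$$

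Asking $d+O(\log d)$ participants to publish their data succeeds with probability at least $1-1/d$. Thus, when $n$ and $N$ are polynomial in $d$, no protocol with that success probability saves more than $O(\log d)$ re-identifications.

### 4.5 Implications for Privacy and Utility

We return to the setting of [19], where the crowd size equals the number of participants. Put $F_1(n)=n/\log n$, and $F_\lambda(n)=n^{1/\lambda}$ for $1<\lambda\le\infty$.

**Corollary 2 (Power of each order).** Fix $\alpha>0$ and $\lambda\in[1,\infty]$. Consider one-message protocols with $n\ge2$ participants whose mechanisms provide $(n,\alpha)$-PIE privacy of order $\lambda$. With constants depending on $\alpha$ and $\lambda$:

1. Such a protocol can collect $\Omega(F_\lambda(n))$ raw samples in expectation.
2. For $\varepsilon\le1$, every such protocol can be simulated to any constant error under $\varepsilon$-LDP with exposures, by $\tilde O(n^2\log|\mathcal X|/\varepsilon^2)$ users at cost $O(F_\lambda(n))$.
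3. The least $n$ for which such a protocol learns every $d$-bit parity with probability at least $2/3$ is as follows.

| Order | Number of participants |
|---|---|
| $\lambda=1$ | $\Theta(d\log d)$ |
| $1<\lambda<\infty$ | $\Theta(d^\lambda)$ |
| $\lambda=\infty$ | $2^{\Theta(d)}$ |

This describes how utility changes with the order, as asked in [19]. At each finite order, any task solvable from raw samples remains solvable with polynomial overhead, by fully disclosing some users. At order $\infty$, a constant expected number of exposures suffices, and the remaining advantage over LDP is at most quadratic, up to logarithmic factors.

## 5 Conclusion

For i.i.d. data on a finite domain, a local protocol can be replaced by one in which each user is either exposed or protected by pure LDP. The expected number of exposures is essentially at most the number of participants that a maximum-knowledge adversary could already re-identify. For one-message protocols with $n\le N$, about $N^2\log|\mathcal X|/\varepsilon^2$ users suffice and are necessary in the worst case.

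Two questions remain. Does the same number of users suffice under unlimited interaction? How large must a non-interactive simulator of a non-interactive protocol be?

## A A Normal Form for Protocols

Call a protocol *smooth* if every message is a bit, and the probability $p_b(x)$ of sending $b$ with datum $x$ lies in $[1/4,3/4]$ after every history.

**Lemma 1.** Let $0<\xi\le1/2$. For every $\Pi$ there is a smooth $\Pi'$ with $n$ participants such that, for all $D$ and $N$:

- a fixed function of its transcript is $\xi$-close to the transcript of $\Pi$;
- $r_N(\Pi',D)\le r_N(\Pi,D)+\xi$.

If $\Pi$ is $C$-bit, then $\Pi'$ is $\ell$-bit with $\ell=O(C\log(nC/\xi))$. If $\Pi$ is one-message, this holds with $C=O(\log(n|\mathcal X|/\xi))$.

*Proof.* We use at most two transformations. After each, for every data vector, the new transcript is $\xi/(2n)$-close to a decodable randomized encoding of the old transcript. Such an encoding cannot help the adversary. So each transformation raises each $1-\beta_i$ by at most $\xi/(2n)$, and both claims follow.

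*Shortening a single message.* Suppose that $\Pi$ is one-message and asks for mechanism $Q$. Put $q(y)=|\mathcal X|^{-1}\sum_xQ(y|x)$ and $\rho_x(y)=Q(y|x)/q(y)\le|\mathcal X|$. Publicly draw $Z_1,\dots,Z_S$ i.i.d. from $q$. The participant sends an index $k$ with probability proportional to $\rho_x(Z_k)$, or a uniform index if all these vanish. The protocol continues with $Z_k$.

Compare this with the encoding that places $y\sim Q(\cdot|x)$ at a uniform index and fills the other entries from $q$. The total variation distance is

$$\tfrac12\,\mathbb E\Big|\tfrac1S\sum_k\rho_x(Z_k)-1\Big|\le\tfrac12\sqrt{|\mathcal X|/S}.$$

Take $S=\lceil|\mathcal X|n^4/\xi^2\rceil$ and sum over the participants.

*Smoothing.* Write all messages in binary. Send each bit an odd number $k$ of times, flipping each copy independently with probability $1/4$, and continue with the majority. Given the datum and the history, each copy has probabilities in $[1/4,3/4]$. A majority is wrong with probability at most $e^{-k/8}$. Compare with the encoding that adds the copies afterwards, conditioned on correct majorities, and choose $k$ by a union bound. ∎

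The simulators below draw all public coins of $\Pi'$ in advance. We argue conditionally on these coins. Averaging then gives the stated bounds, because the coins belong to the transcript.

## B Proof of Theorem 1

Apply Lemma 1 with $\xi=\gamma\delta/(4N)$ to get a smooth $\ell$-bit protocol $\Pi'$. For a large absolute constant $c$, set

$$M=\frac{48N}\gamma,\qquad \tau=\frac\gamma{512},\qquad W=\frac M{3\tau},\qquad L=\Big\lceil c\ln\frac{2N\ell}{\varepsilon\gamma\delta}\Big\rceil,$$

$$B=3\ell WL,\qquad V=4LMB,\qquad \eta=\frac{\varepsilon}{\sqrt{512LV}},\qquad m=\Big\lceil\frac{2L}{\eta^2\tau^2}+\frac{4n^2}\delta\Big\rceil .$$

The first term of $m$ equals $4096\,\ell M^2L^4/(\varepsilon^2\tau^3)$. Hence (2) holds, and $m\ge6NW$.

Fix the users' data $x_1,\dots,x_m$. Let $P$ be their empirical distribution, and write $\langle u\rangle=\sum_xP(x)u(x)$.

A *poll* of $u:\mathcal X\to[0,M]$ asks each user $j$ for a sign $s_j\in\{\pm1\}$ with mean $\eta u(x_j)$, and returns $\sum_js_j/(\eta m)$. This is well defined because $\eta M\le\eta\sqrt V\le\varepsilon/22$. The result is unbiased for $\langle u\rangle$. By Hoeffding's inequality, its error exceeds $\tau$ with probability at most $2e^{-L}$. An *ideal poll* clips the result to $[\langle u\rangle-\tau,\langle u\rangle+\tau]$.

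### B.1 The Ideal Process

Run $\Pi'$ on data $X_1,\dots,X_n$ drawn i.i.d. from $P$, with the following bookkeeping. Each participant starts *hidden*, with weight function $w_i\equiv1$. When a hidden participant $i$ is due to speak, write $w=w_i$ and proceed as follows.

1. Put $K=\{x:w(x)>M\}$ and $u_b=w\,p_b\,1_{K^c}$ for $b=0,1$. Obtain $a_b$ from an ideal poll of $u_b$.
2. Call the step *forced* if $\min(a_0,a_1)<3\tau$. If it is forced, or if $X_i\in K$, expose $X_i$.
3. The participant sends her bit $b$. If she is still hidden, set $w_i=u_b/a_b$.

The bookkeeping does not affect the transcript. The *state* consists of the bits, poll results, and exposures so far. By induction, given the state, the hidden data are independent with laws proportional to $Pw_i$, and

$$0\le w_i\le W,\qquad \tfrac23\le\langle w_i\rangle\le\tfrac43.\tag{3}$$

At an unforced step, $2\tau\le\langle u_b\rangle\le1$. At a forced step, some $\langle u_b\rangle<4\tau$, so smoothness gives

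$$\langle w1_{K^c}\rangle\le16\tau.\tag{4}$$

Put $v=w$ at a forced step and $v=w1_K$ otherwise. Given the state and $a_0,a_1$, the outcome of the step has law

$$\Pr(\text{expose }x)=\frac{P(x)v(x)}{\langle w\rangle},\qquad \Pr(\text{stay hidden and send }b)=\frac{\langle u_b\rangle}{\langle w\rangle}\,1\{\text{unforced}\}.\tag{5}$$

The *load* of a value $x$ is the sum of $w(x)$ over all steps that begin with a hidden speaker.

**Lemma 2.** If $P(x)>0$, the load of $x$ exceeds $B$ with probability at most $\ell\,2^{1-L}$.

*Proof.* Fix $k\in[\ell]$. Let $\rho_i=w_i(x)/\langle w_i\rangle$ while $i$ is hidden, and $\rho_i=0$ afterwards. Thus $P(x)\rho_i$ is the conditional probability, given the state, that $i$ is hidden and $X_i=x$. So $\rho_i$ is a supermartingale, and it lies in $[0,2W]$ by (3). Stop it after the $(k-1)$-th step of participant $i$.

Only one $\rho_i$ changes at each step. Hence $\prod_i(1+\rho_i/(2W))$ is also a supermartingale. It starts at no more than $e^{n/(2W)}\le2$ and is always at least $2^{\sum_i\rho_i/(2W)}$. By Markov's inequality, its final terms satisfy $\sum_i\rho_i\le2WL$, except with probability $2^{1-L}$.

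By (3), the participants' $k$-th steps then contribute at most $3WL$ to the load. Take a union bound over $k$. ∎

### B.2 The Simulator

The collector keeps the same bookkeeping, using real polls in step 1. It generates the bits of an exposed participant itself, from the exposed value. It remains to sample from (5).

Let $1/\nu=\lceil16n\ell L/\delta\rceil$ and $g=\nu v/(4(1-\nu))\le\nu w/2$. The collector repeats independent rounds until one gives an outcome.

- With probability $1-\nu$, it makes a *call*. It asks the users in turn, and user $j$ exposes herself with probability $g(x_j)/m$. The first exposure ends the call and is the outcome.
- With probability $\nu$, it makes a *trial*. At a forced step, a trial gives nothing. Otherwise it takes fresh polls $\hat a_0,\hat a_1$ of $u_0,u_1$. If both lie in $[0,2]$, the outcome is bit $b$ with probability $\hat a_b/4$.

The collector aborts if a step needs more than $L$ trials or more than $L/\nu$ rounds. At the end it outputs the decoded transcript.

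Each user applies two filters.

- She tracks $\Gamma=\sum\ln(1+s\,\eta u(x_j))$ over her poll answers $s$. Once $|\Gamma|\ge\varepsilon/8$, she stops updating $\Gamma$ and answers all polls with fair signs.
- She ignores any call that would raise the sum of her exposure probabilities above $\varepsilon/(4N)$.

**Privacy.** Fix a transcript in which user $j$ answers $k$ polls and is not exposed, and consider any possible datum $x$. Her signs have probability $2^{-k}e^{\Gamma}$, with $\Gamma$ computed from $x$. Each increment of $\Gamma$ has size at most $2\eta M\le\varepsilon/8$, so $|\Gamma|\le\varepsilon/4$. Her silences have joint probability in $[1-\varepsilon/4,1]$. The likelihood ratio between two data values is therefore at most $e^{\varepsilon/2}/(1-\varepsilon/4)\le e^\varepsilon$. The second filter bounds her exposure probability. This proves part 1.

**Accuracy without the filters.** Define an ideal call to return $x$ with probability $P(x)g(x)$. Define an ideal unforced trial to return $b$ with probability $\langle u_b\rangle/4$. An ideal round gives each outcome with $\nu\langle w\rangle/4$ times its probability in (5). So repeated ideal rounds sample (5) exactly.

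Each ideal round gives an outcome with probability at least $\nu/6$. Among rounds that are trials or successful calls, the conditional probability of an outcome is

$$\frac{\langle w\rangle/4}{1+\langle v\rangle/4}\ge\frac18 .$$

Thus a step aborts with probability at most $e^{-L/6}+(7/8)^L$.

In a real call, user $j$ is selected with probability between $(1-\langle g\rangle)g(x_j)/m$ and $g(x_j)/m$. So real and ideal calls are $\langle g\rangle^2$-close, and $\langle g\rangle^2\le\nu^2$.

In a real unforced trial, both polls lie in $[0,2]$ except with probability $4e^{-L}$. They are unbiased and bounded by $1/\eta$ in absolute value. So real and ideal trials are $(2e^{-L}/\eta)$-close.

The real and ideal state sequences can therefore be coupled to agree, except with probability

$$n\ell\Big(4e^{-L}+\frac{2Le^{-L}}\eta+L\nu+e^{-L/6}+(7/8)^L\Big)\le\frac\delta8 .$$

The last inequality holds for large $c$, since $1/\eta$ is bounded by a fixed polynomial in $L$ and $N\ell/(\varepsilon\gamma\delta)$. The same is true of $m$.

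**The filters rarely act.** Consider the real process without filters. By the coupling and Lemma 2, all loads are at most $B$ except with probability $\delta/8+m\ell2^{1-L}$.

Suppose that the load of $x_j$ is at most $B$. Her exposure probabilities then sum to at most $LB/(2m)\le\varepsilon/(4N)$. Each step uses at most $4L$ polls, and each polled function satisfies $u^2\le Mw$. Writing $z=\eta u(x_j)$, we get $\sum z^2\le\eta^2V=\varepsilon^2/(512L)$.

Since $|\ln(1+sz)-sz|\le z^2$, at all times

$$|\Gamma|\le\Big|\sum(s-z)z\Big|+2\sum z^2.$$

By Hoeffding's lemma, $\exp\big(\theta\sum(s-z)z-\theta^2\sum z^2/2\big)$ is a supermartingale for every real $\theta$. By the maximal inequality, $|\sum(s-z)z|$ reaches $\varepsilon/16$ while $\sum z^2\le\eta^2V$ with probability at most $2e^{-L}$. Otherwise $|\Gamma|<\varepsilon/8$ throughout.

So some filter acts with probability at most $\delta/8+m(\ell2^{1-L}+2e^{-L})\le\delta/4$. Hence the simulator's state sequence is $\delta/2$-close to the ideal one.

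### B.3 Counting the Exposures

Now let $x_1,\dots,x_m$ be i.i.d. from $D$. In the ideal process, write $X_i=x_{J_i}$ with independent uniform indices $J_i\in[m]$. The indices are distinct except with probability $n^2/(2m)\le\delta/8$. From now on we condition on their being distinct. Then the $X_i$ are i.i.d. from $D$, so the transcript is that of $\Pi'$ on $D$.

Fix $i$. Let $E$ be the event that participant $i$ is exposed. Let $H\subseteq E$ be the event that $X_i\in K$ at the step of her exposure.

Condition on all $x_j$ and on the other participants' indices. Then $X_i$ has the empirical distribution $P'$ of the remaining $m-n+1$ users. While $i$ is hidden, her posterior is proportional to $P'w$. Write $\langle u\rangle'$ for the mean under $P'$. For $0\le u\le W$,

$$\langle u\rangle-nW/m\le\langle u\rangle'\le2\langle u\rangle.$$

In particular, $1/2\le\langle w\rangle'\le3$.

By (4), at a forced step $X_i\notin K$ has conditional probability at most $64\tau$. Therefore

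$$\Pr(H)\ge(1-64\tau)\Pr(E).\tag{6}$$

At every step that $i$ begins hidden,

$$P'(K)\le\frac{\langle w1_K\rangle'}M\le\frac3M\Pr(X_i\in K\mid\text{state}).$$

The event $X_i\in K$ occurs at no more than one such step. Summing over these steps gives

$$\mathbb E\sum P'(K)\le\frac3M\Pr(H).\tag{7}$$

Choose $N-1$ decoys uniformly without replacement among the users whose indices are not among $J_1,\dots,J_n$. Given the run, each decoy lies in a set $K$ with probability at most $2P'(K)$. By (7), some decoy lies in one of participant $i$'s sets $K$ with probability at most $(6N/M)\Pr(H)$.

After averaging over the data, $X_i$ and these decoys, in random order, form a lineup as in Section 3.1. Give the adversary the transcript, the lineup, the other participants' data, and the data of all remaining users. As noted after Definition 1, her success probability is still at most $1-\beta_i$.

She now knows $P$. She can thus replay the bookkeeping with her own ideal polls, treating $i$ as hidden. At the first step of $i$ where $K$ contains a lineup entry, she names such an entry. She gives up if an earlier step of $i$ is forced. Up to and including the exposure of $i$, the replay has the same joint law with the data and transcript as the true bookkeeping. She succeeds whenever $H$ occurs and no decoy lies in any of the sets $K$. With (6),

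$$1-\beta_i\ge(1-6N/M)(1-64\tau)\Pr(E)\ge(1-\gamma/4)\Pr(E).$$

Sum over $i$, and use Lemma 1 and $r_N\ge1/N$. The expected number of exposures is at most

$$(1+\gamma/3)\big(r_N(\Pi,D)+\xi\big)\le(1+\gamma)\,r_N(\Pi,D).$$

The total error is at most $\delta/2+\delta/8+\xi\le\delta$. This proves part 2. ∎

## C Proof of Theorem 2

Fix a symbol $0\in\mathcal X$ and put $\pi=5/n\le1/2$. For $s\ne0$, let $D^{(s)}$ give mass $\pi$ to $s$ and $1-\pi$ to $0$. A message takes only two values, so $1-\beta_i\le2/N$ and $r_N\le0.02$. The transcript contains $s$ with probability at least $1-e^{-5}>0.99$.

Let $\hat s$ be the first nonzero symbol in the output of $\Sigma$. Let $\mathbb P_s$ be the law of the transcript of $\Sigma$ on $D^{(s)}$, and let $\mathbb P_0$ be its law when all $m$ users hold $0$. By Definition 4 and Markov's inequality,

$$\mathbb P_s(\hat s=s,\ \text{no exposure})\ge0.99-0.2-0.25>\tfrac12 .$$

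Let $\mathcal T$ be the set of possible transcripts without exposures. For $t\in\mathcal T$, put $L_j=f_j(s;t)/f_j(0;t)\in[e^{-\varepsilon},e^\varepsilon]$. By (1),

$$\mathbb P_s(t)=\mathbb P_0(t)\prod_j\big(1+\pi(L_j-1)\big).$$

With $\Delta=\pi(e^\varepsilon-1)$, we have

$$\big(1+\pi(L_j-1)\big)^2\le(1-2\pi+\Delta^2)+2\pi L_j,$$

and both coefficients are nonnegative.

For $A\subseteq[m]$, the sum $\sum_{t\in\mathcal T}\mathbb P_0(t)\prod_{j\in A}L_j$ is the probability of $\mathcal T$ when the users in $A$ hold $s$ and the others hold $0$. It is therefore at most $1$. Expanding the product gives

$$\sum_{t\in\mathcal T}\frac{\mathbb P_s(t)^2}{\mathbb P_0(t)}\le(1+\Delta^2)^m .$$

Some $s\neq0$ has $\mathbb P_0(\hat s=s)\le1/(|\mathcal X|-1)$. For this $s$, the Cauchy–Schwarz inequality gives $1/4\le e^{m\Delta^2}/(|\mathcal X|-1)$. Since $\Delta=O(\varepsilon/N)$, the theorem follows. ∎

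## D Proof of Theorem 3

In this appendix $\langle u\rangle=\sum_xD(x)u(x)$, and all parameters are chosen anew. We use two oracles.

- $\mathrm{STAT}(u)$, for $u:\mathcal X\to[-1,1]$, returns a number within $\tau$ of $\langle u\rangle$. The answer may follow any fixed rule that depends on $u$, $D$, and fresh coins.
- $\mathrm{DRAW}(g)$, for $g:\mathcal X\to[0,1]$, returns a sample from $Dg/\langle g\rangle$.

**Lemma 3.** For every $\Pi$, $N$, and $\delta\in(0,1]$, there are $k,1/\tau,1/\theta\le\mathrm{poly}(n,N,\log|\mathcal X|,1/\delta)$ and an algorithm with the following properties, for every $D$ and every answer rule.

- It makes at most $k$ oracle calls, and calls $\mathrm{DRAW}(g)$ only if $\langle g\rangle\ge\theta$.
- The pair (output, number of draws) is $\delta$-close to a pair $(T,R)$, where $T$ is the transcript of $\Pi$ on $D$ and $\mathbb ER\le r_N(\Pi,D)+\delta$.

*Proof.* By Lemma 1, after halving $\delta$, we may assume that $\Pi$ is smooth. For a large constant $c$, put

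$$M=\frac{cn^2N}\delta,\qquad\zeta=\frac\delta{cn^3},\qquad W=\frac{3M}\zeta,\qquad\tau=\frac\zeta{20W},\qquad\theta=\frac\zeta{5W}.$$

We work in *phases*. Each ends with an exposure or with the end of $\Pi$, so there are at most $n+1$ phases. A phase starts from a transcript prefix, the exposed data, and a weight $w_i$ for each hidden participant, with $0\le w_i\le W$ and $1/2\le\langle w_i\rangle\le2$. Initially $w_i\equiv1$. In the ideal process defined below, the hidden data are conditionally independent with laws proportional to $Dw_i$.

**Reference paths.** For a full-support distribution $\mu$ on $\mathcal X$, continue the transcript as follows. Exposed participants follow $\Pi$. Each hidden participant has a running weight, initially $w_i$. When hidden participant $i$ is due to speak:

1. Every value whose running weight exceeds $M$ becomes *frozen* for $i$. Its weight no longer changes.
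2. Bit $b$ is sent with probability $q_b$, the average of $p_b(x)$ over unfrozen $x$, weighted by $\mu(x)$ times the running weight. If this total weight is zero, put $q_b=1/2$.
3. Each unfrozen running weight is multiplied by $p_b(x)/q_b\le3$.

Let $q$ be the law of the completed path $t$, and let $w_i^t\le W$ be the final weights. The algorithm can sample from $q$ without oracles. Step 3 preserves the $\mu$-mean of the weight. Hence $\psi_i^t=(w_i^t-w_i)/W$ has $\mu$-mean zero and takes values in $[-1,1]$.

In the *modified run*, each hidden participant has a datum drawn from her conditional law. She follows $\Pi$ until that datum is frozen, and uses $q_b$ afterwards. The path and the hidden data then have joint law

$$q(t)\prod_{i\text{ hidden}}\frac{D(x_i)\,w_i^t(x_i)}{\langle w_i\rangle}.\tag{8}$$

This run agrees with a true run of $\Pi$ until the first step $\sigma$ at which some participant's own datum becomes frozen.

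**Choosing $\mu$.** Call $t$ *regular* if $|\langle\psi_i^t\rangle|\le3\tau$ for all hidden $i$. Call $\mu$ *good* if $q(\text{regular})\ge1-\zeta$.

Start with uniform $\mu$. Sample $S$ paths from $q$, and submit all their functions $\psi_i^t$ to STAT. If no answer exceeds $2\tau$ in absolute value, accept $\mu$. Otherwise some known $\psi=\pm\psi_i^t$ has $\langle\psi\rangle\ge\tau$. Replace $\mu$ by the distribution proportional to $\mu e^{\tau\psi}$, and repeat.

By Hoeffding's lemma, $\ln\mathbb E_\mu e^{\tau\psi}\le\tau^2/2$. So each update lowers $\mathrm{KL}(D\|\mu)$ by at least $\tau^2/2$ nats, and there are at most $2\ln|\mathcal X|/\tau^2$ updates. A bad $\mu$ is accepted with probability at most $e^{-\zeta S}$. Taking $S=\lceil\zeta^{-1}\ln((1+2\ln|\mathcal X|/\tau^2)/\zeta)\rceil$ makes the accepted $\mu$ good except with probability $\zeta$.

On a regular path, $|\langle w_i^t\rangle/\langle w_i\rangle-1|\le6W\tau\le\zeta$. In particular, $1/4\le\langle w_i^t\rangle\le4$. By (8), if $\mu$ is good, the path of the modified run is $(n+1)\zeta$-close to a sample from $q$.

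**The ideal phase.** Choose $\mu$ as above and run $\Pi$ on the true data. If no datum freezes, the run ends. Otherwise, expose the participant whose datum freezes at step $\sigma$, before she speaks.

For every other hidden $j$, let $\tilde w_j$ be her current running weight, set to zero on frozen values. The remaining hidden data are now independent with laws proportional to $D\tilde w_j$.

If $j$ has not spoken in this phase, keep $w_j$. Otherwise $\tilde w_j\le3M$, and STAT gives an estimate $a_j$ of $\langle\tilde w_j\rangle$ with error at most $\zeta$. If $a_j\ge2\zeta$, the new weight $\tilde w_j/a_j$ satisfies the invariants. If $a_j<2\zeta$, the bookkeeping *fails*, and $\Pi$ runs to its end without further exposures.

Failure is unlikely. Consider the auxiliary run in which $j$ uses $q_b$ throughout the phase, stopped when another participant's datum freezes. Take any stopped prefix together with the other participants' data. Its true probability, jointly with $X_j$ being still unfrozen, is its auxiliary probability times $\langle\tilde w_j\rangle/\langle w_j\rangle$. Failure at $j$ requires $\langle\tilde w_j\rangle<3\zeta$, so it has probability at most $6\zeta$.

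**Simulating a phase.** The algorithm chooses $\mu$ in the same way and samples a fresh $t\sim q$. Suppose that $t$ is regular. Let $\phi_i(x)$ be the step at which $x$ freezes for $i$ along $t$, or $\infty$ if it does not. Finite freezing steps of different participants are distinct. Put

$$G_j(s)=\frac{\langle w_j^t\,1\{\phi_j>s\}\rangle}{\langle w_j^t\rangle},\qquad g_i(x)=\frac{w_i^t(x)}{\langle w_i^t\rangle}\,1\{\phi_i(x)<\infty\}\prod_{j\ne i\text{ hidden}}G_j(\phi_i(x)).$$

By (8), given $t$, participant $i$ freezes first with datum $x$ with probability $D(x)g_i(x)$.

Two STAT calls estimate any one value $G_j(s)$ within $10W\tau\le\zeta$. The function $G_j$ is nonincreasing and can jump only at the at most $|\mathcal X|$ known values of $\phi_j$. For each level $y\in\{\zeta,2\zeta,\dots\}\cap(0,1]$, a binary search with $O(\log|\mathcal X|)$ estimates finds a cut, possibly at an end, with $G_j\ge y-\zeta$ before it and $G_j<y+\zeta$ after it. Let $\tilde G_j(s)$ be $\zeta$ times the number of cuts after $s$. Then $\tilde G_j\in[0,1]$ and $|\tilde G_j-G_j|\le2\zeta$ everywhere.

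Define $\tilde g_i$ like $g_i$, using $\tilde G_j$ and the larger of $1/5$ and a STAT estimate of $\langle w_i^t\rangle$. Then $\tilde g_i\le5W$ on every path, and $\langle|\tilde g_i-g_i|\rangle=O(n\zeta)$ on regular paths.

Estimate each $\langle\tilde g_i\rangle$ within $\zeta$. Replace estimates below $2\zeta$ by zero, and rescale them if their sum exceeds $1$. Select $i$ with these probabilities. If nobody is selected, output $t$. Otherwise obtain $x$ from $\mathrm{DRAW}(\tilde g_i/(5W))$; this function has mean at least $\theta$. Expose $i$ with datum $x$, cut $t$ just before the bit at step $\phi_i(x)$, and update the weights as in the ideal phase. Abort on failure.

The resulting law of $(i,x)$ is within $O(n^2\zeta)$ of the ideal one. Summing over phases, and including bad $\mu$, irregular paths, and failures, the algorithm is $O(n^3\zeta)$-close to the ideal process. The number of oracle calls is polynomial.

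**Counting the exposures.** Fix $i$ and tell the adversary the other participants' data. She knows $D$, so she can replay the ideal bookkeeping with her own coins, treating $i$ as hidden. She names the first lineup entry that freezes for $i$. If $i$ is exposed, she succeeds unless a decoy has frozen by then.

In any phase, the values that freeze for $i$ lie in $\{w_i^t>M\}$, where $t$ is the completed path of the coupled modified run. This path is regular except with probability $O(n\zeta)$, and then the set has $D$-mass at most $4/M$. The decoys are independent of the run. Therefore

$$\Pr(i\text{ is exposed})\le1-\beta_i+(n+1)\big(4N/M+O(n\zeta)\big).$$

Sum over $i$ and take $c$ large. ∎

To prove Theorem 3, apply Lemma 3 with $\delta/2$ and use fresh users for every oracle call.

- For $\mathrm{STAT}(u)$, each of $O(\varepsilon^{-2}\tau^{-2}\log(2k/\delta))$ users sends a sign with mean $\varepsilon u(x)/4$. Except with probability $\delta/(2k)$, the rescaled average equals its clipping to $\langle u\rangle\pm\tau$, which is a valid answer rule.
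- For $\mathrm{DRAW}(g)$, users in turn expose themselves with probability $\varepsilon g(x)/2$, until one does. The first exposed value has law exactly $Dg/\langle g\rangle$. It appears among $O(\log(2k/\delta)/(\varepsilon\theta))$ users except with probability $\delta/(2k)$; otherwise abort.

Each sign and each silence has likelihood ratio at most $e^\varepsilon$, and each user speaks once. ∎

## E Proofs of the Remaining Statements

**Proof of Corollary 1.** Apply Theorem 3, or Theorem 1 with $\gamma=1$. The latter applies because $n/N\le r_N\le1$. In both cases the cost is at most $2\delta$.

Instruct all users never to expose themselves. The resulting protocol provides pure $\varepsilon$-LDP and agrees with the simulator until the first exposure. Its output is thus within $\delta+\Pr(R\ge1)\le3\delta$ of $T$. The converse is Proposition 1. ∎

**Proof of Theorem 4.** Use the algorithm of Lemma 3 with $\delta=1/d$, and compute the guess of $\Pi$ from its output. Let $D_*$ be uniform on $\{0,1\}^{d+1}$. Then $D_s=(1+\chi_s)D_*$, where the functions $\chi_s(a,b)=(-1)^{b+\langle a,s\rangle}$ are orthonormal under $D_*$.

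Put $\tau'=\min(\tau,\theta/d)$. Say that a function $u$ *detects* $s$ if $|\mathbb E_{D_s}u-\mathbb E_{D_*}u|>\tau'$. By Bessel's inequality, a function bounded by $1$ detects at most $1/\tau'^2$ values of $s$. The *list* of a run consists of its guess and all values detected by the functions it submits. It has at most $A=1+k/\tau'^2=\mathrm{poly}(n,N,d)$ elements.

Under $D_*$, let STAT answer exactly. Under $D_s$, let it answer $\mathbb E_{D_*}u$ unless $u$ detects $s$, and exactly otherwise.

Stop a run under $D_s$ as soon as $s$ enters its list, before the current call is answered. Until then, all STAT answers are those under $D_*$. For each earlier $\mathrm{DRAW}(g)$, the probability of its answer is at most

$$2\,\frac{\mathbb E_{D_*}g}{\mathbb E_{D_s}g}\le2(1+1/d)$$

times its probability under $D_*$. Hence, for $0\le h\le d$,

$$\Pr{}_{D_s}(\text{guess}=s,\ \text{at most }h\text{ draws})\le e\,2^h\,\Pr{}_{D_*}(s\text{ is in the list}).$$

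The right side averages to at most $eA2^{h-d}$ over $s$. Take $h=\lfloor d-\log(eAd)\rfloor$, so that this average is at most $1/d$. If $h<0$, the theorem is trivial.

For the pair $(T,R)$ in Lemma 3, we get $\Pr(R>h)\ge p-2/d$ on average over $s$. Therefore

$$\mathbb E_s\,r_N(\Pi,D_s)\ge(p-2/d)h-1/d\ge pd-O(\log(nNd)).\qquad∎$$

**Proof of Corollary 2.** For part 1, let each participant publish her datum with probability $\omega$, and a blank otherwise. For $\lambda=1$, we have $I_1(U;Y)=\omega I_1(U;X)\le\omega\log n$. For $1<\lambda<\infty$, the inequality $\|\cdot\|_\lambda\le\|\cdot\|_1$ gives

$$2^{(1-1/\lambda)I_\lambda(U;Y)}\le1-\omega+\omega\sum_up(u)^{1/\lambda}\le1+\omega n^{1-1/\lambda},$$

and the case $\lambda=\infty$ follows by taking the limit. So PIE privacy holds for some $\omega=\Omega(F_\lambda(n)/n)$.

Part 2 follows from Proposition 2 and Theorem 1 with $N=n$.

For part 3, Proposition 2 and Theorem 4 give $O(F_\lambda(n))\ge 2d/3-O(\log(nd))$, which yields all three lower bounds. For finite $\lambda$, part 1 supplies the $O(d)$ raw samples that Gaussian elimination needs. For $\lambda=\infty$, randomized response with LDP parameter $\alpha\ln2$ has $I_\infty\le\alpha$. With $2^{O(d)}$ participants, it estimates every probability of $D_s$ within $2^{-d-2}$ with high probability, which determines $s$. ∎
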